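# $k$-SVD with Gradient Descent: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jedra and Shah proved that gradient descent on $\frac14\|M-xx^\top\|_F^2$, with step-size $1/(2\|x\|^2)$ and a random start, converges linearly to the leading singular pair of a positive semi-definite matrix $M$. Their proof constructs a region of attraction, shows that the iterates align with the leading singular vector, and then analyzes a perturbed Heron iteration. We replace these three stages with one inequality, obtained by expanding a square. The inequality concerns the potential $\|x-x_\star\|^2/(2x_\star^\top x)$, where $x_\star$ is the minimizer nearer to the initial point. It shows that every iteration multiplies this potential by at most $1-(\sigma_1-\sigma_2)/(4\sigma_1)$. The complete proof takes about a page. It also gives explicit constants, which depend only logarithmically on the initial alignment.

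## 1 Introduction

**The task.** Let $M\in\mathbb R^{n\times n}$ be symmetric and positive semi-definite, with eigenvalues $\sigma_1>\sigma_2\ge\dots\ge\sigma_n\ge0$. Let $u_1$ be a unit eigenvector for $\sigma_1$, and denote the relative gap by
$$\gamma=\frac{\sigma_1-\sigma_2}{\sigma_1}\in(0,1].$$
We wish to compute $\sigma_1$ and $u_1$. Subtracting $\sigma_1u_1u_1^\top$ and repeating then produces the $k$ leading singular pairs, that is, the $k$-SVD of $M$.

**A bit of history.** The nonconvex function $g(x;M)=\frac14\|M-xx^\top\|_F^2$ has the two minimizers $\pm\sqrt{\sigma_1}u_1$. Gradient descent with a constant step-size converges locally to them, provided the step-size is tuned to $M$ [CLC19]. Jedra and Shah [JS25] showed that the step-size $1/(2\|x_t\|^2)$, which needs no tuning, gives global linear convergence. They also observed that the resulting iteration resembles Heron's method for square roots.

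**Why look for another proof?** The analysis of [JS25] treats the length and the direction of $x_t$ separately, although each affects the other. The rate of alignment depends on the length, so the length must first be confined to an interval. The length follows Heron's recursion only up to an error caused by the change in direction. That error must be bounded, waited out, and summed along the trajectory.

**Question of interest: is there a quantity that always contracts?** The suboptimality in $g$ is not one, because it stalls near saddle points. A suitable quantity should be infinite on the hyperplane $u_1^\top x=0$, which the iteration never leaves. We show that it suffices to divide the squared distance to the minimizer by the distance to this hyperplane.

**Summary of Contributions.** We give a short, self-contained proof of the main theorem of [JS25]. It rests on a single lemma about one iteration, and involves no case distinctions and no perturbation analysis. It also improves the bound, as Table 1 shows.

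| | Ingredients of the proof | Coefficient of $\log(1/\epsilon)$ |
|---|---|---|
| [JS25] | region of attraction (four auxiliary lemmas), alignment lemma, perturbed Heron lemma | of order $b^2/\gamma$ |
| This work | Lemma 1 | $8/\gamma$ |

*Table 1. Here $b=1+\min\{1/\alpha_0,\sqrt{\sigma_1/\sigma_d}\}$, where $d$ is the rank of $M$ and $\alpha_0=|u_1^\top x_0|/\|x_0\|$.*

**Organization.** The results are stated in §2 and compared with earlier work in §3. The potential is motivated in §4. The whole proof is in §5, which does not depend on §4. The appendices prove two complements that the main theorem does not need.

## 2 Main Results

**Gradient descent for $k$-SVD.** The method of [JS25] starts from
$$x_0=Mz,\qquad z\sim\mathcal N(0,I_n). \tag{1}$$
Since $\nabla g(x;M)=\|x\|^2x-Mx$, its update with parameter $\eta\in(0,1)$ is
$$x_{t+1}=x_t-\frac{\eta}{\|x_t\|^2}\nabla g(x_t;M)=(1-\eta)x_t+\eta\,\frac{Mx_t}{\|x_t\|^2}. \tag{2}$$
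The following is Theorem 1 of [JS25], with the constants made explicit.

**Theorem 1.** *Run (2) with $\eta=1/2$ from the initialization (1). Almost surely, for every $\epsilon\in(0,1)$, the bounds*

- *(a)* $\ \big|\|x_t\|^2-\sigma_1\big|\le\epsilon\sigma_1$,
- *(b)* $\ \min_\pm\big\|\,x_t/\|x_t\|\pm u_1\big\|\le\epsilon$,
- *(c)* $\ \min_\pm\|x_t\pm\sqrt{\sigma_1}u_1\|\le\epsilon$

*hold whenever*
$$t\ \ge\ \frac{c_1}{\gamma}\log\Big(\frac{e}{\gamma\epsilon}\Big)+c_2\log\Big(e\Big(\sigma_1+\frac1{\sigma_1}\Big)\Big). \tag{3}$$
*The constants are almost surely finite and positive, and are given in terms of the initialization by*
$$c_1=4\log\frac{48\,\|x_0\|}{\min\{|u_1^\top x_0|,\,|u_1^\top z|\}},\qquad c_2=\log_2\Big(\|x_0\|+\frac1{\|x_0\|}\Big).$$

We deduce it from a sharper statement, which is deterministic and invariant under scaling. Suppose that $u_1^\top x_0\ne0$, and choose the sign of $u_1$ so that $u_1^\top x_0>0$. Put $x_\star=\sqrt{\sigma_1}u_1$ and define
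$$V(x)=\frac{\|x-x_\star\|^2}{2\,x_\star^\top x},\qquad \alpha_t=\frac{u_1^\top x_t}{\|x_t\|},\qquad h_t=\frac12\Big(\frac{\|x_t\|}{\sqrt{\sigma_1}}+\frac{\sqrt{\sigma_1}}{\|x_t\|}\Big).$$
Note that $\alpha_t\le 1\le h_t$.

**Theorem 2.** *Run (2) with $\eta=1/2$ from any $x_0$ with $u_1^\top x_0>0$. For every $t\ge0$, we have $u_1^\top x_t>0$ and*
$$V(x_{t+1})\le\Big(1-\frac\gamma4\Big)V(x_t). \tag{4}$$
*Moreover, for $\epsilon\in(0,1)$, the bounds (a), (b) and $\|x_t-x_\star\|\le\epsilon\sqrt{\sigma_1}$ hold whenever*
$$t\ \ge\ \lceil\log_2h_0\rceil+\frac4\gamma\log\frac{48}{\alpha_0\,\epsilon^2}. \tag{5}$$

Both theorems are proved in §5. Under (1) we have $\alpha_0\ge|u_1^\top z|/\|z\|$, and this lower bound is typically of order $n^{-1/2}$. So the random direction of $x_0$ typically costs $O(\gamma^{-1}\log n)$ iterations.

**What the constants depend on.** In [JS25], the constants are described as depending on $x_0$ only. For (a) and (b), our proof gives exactly this, with $c_1=4\log(48/\alpha_0)$. The same value works for (c) if $\sigma_1\le1$, or if the error is measured relative to $\|x_\star\|$.

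For the absolute error (c) with $\sigma_1>1$, the constant $c_1$ of Theorem 1 is larger by $4\log\sigma_1$, which is why its formula involves $z$ as well as $x_0$. A term of this kind also arises in [JS25, Appendix A.2], where it is absorbed into the constant. No proof can avoid such a dependence, as we verify in Appendix A:

**Proposition 1.** *Let $M_j=e^j\operatorname{diag}(1,1-1/j)$ for $j\ge2$. Fix $\eta=\epsilon=1/2$ and any $x_0\in\mathbb R^2$ with both coordinates nonzero. There are no constants $c_1,c_2$, independent of $j$, for which (3) implies (c) for every $M_j$.*

**Other step-sizes.** For $\eta\neq1/2$, the convergence of $\|x_t\|$ is supported in [JS25] by experiments. The same potential proves it, by a computation given in Appendix B.

**Proposition 2.** *For every $\eta\in(0,1)$ and every $x_0$ with $u_1^\top x_0>0$, the iterates (2) satisfy $u_1^\top x_t>0$ and*
$$V(x_{t+1})\le\Big(1-\frac\gamma2\min\{\eta,1-\eta\}\Big)V(x_t).$$

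## 3 Related Work

Three lines of work bear on our argument.

**Methods from numerical linear algebra.** The classical analysis of Heron's map $\zeta\mapsto\frac12(\zeta+1/\zeta)$ in the complex plane, due to Schröder and Cayley, uses the variable $(\zeta-1)/(\zeta+1)$ [Sch71, Cay79]. Our potential is a function of its analogue in $\mathbb R^n$, since $V/(V+2)=\|x-x_\star\|^2/\|x+x_\star\|^2$. Sra [Sra15] gave a short convergence proof for a different square-root iteration by using the Thompson metric, which is invariant under inversion. The same kind of invariance underlies §4.

**Gradient descent and nonconvex optimization.** Tailored potentials appear in several recent analyses. Moon [Moo26] builds Lyapunov certificates for asymmetric rank-one factorization with a constant step-size. Lu, Diakonikolas and Wang [LDW26] study Riemannian gradient methods for extremal eigenvectors through a convex potential on the simplex. The iterations and potentials in these papers differ from ours.

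**Matrix factorization as nonconvex optimization.** The survey [CLC19] covers the general area. The update (2) is the symmetric, single-column case of scaled gradient descent [TMC21]. As discussed in [JS25], Li et al. [LZMH24] obtained a sublinear rate for this method when the rank of $M$ exceeds the number of columns.

The closest work is [JS25] itself (see also the thesis [Gan25]), and we know of no other proof of its main theorem. The link with Heron's method, the identity in (7) below, and the monotonicity of $\alpha_t$ all come from that paper. We derive the last two again in the course of Lemma 1. What we add is the use of $V$ for this iteration and the one-step inequality that it satisfies.

## 4 Building Intuition with a Rank $1$ Matrix: A Potential for Heron's Method

Take $\sigma_1=1$ and $\eta=1/2$. If $M=u_1u_1^\top$ and $x_0$ is given by (1), then $x_t=r_tu_1$ with $r_{t+1}=\frac12(r_t+1/r_t)$. This is Heron's method, as noted in [JS25]. A Heron step does not distinguish $r$ from $1/r$, so it is natural to measure the error in a way that does not either. The quantity
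$$V(ru_1)=\frac{(r-1)^2}{2r}$$
has this symmetry. It is also convex, so averaging $r$ with $1/r$ cannot increase it.

The same reasoning applies at any rank. The update sends $x$ to the midpoint of $x$ and $M(x/\|x\|^2)$. On the half-space $u_1^\top x>0$, each of the three operations involved respects $V$:

- The inversion $x\mapsto x/\|x\|^2$ leaves $V$ unchanged.
- Multiplication by $M$ preserves $u_1^\top x$ and does not increase $\|x-u_1\|$.
- The function $V$ is convex, being a squared norm divided by a positive linear function.

Hence $V$ never increases, however large or small $\|x_t\|$ may be. This is why no region of attraction is needed. In geometric terms, $1+V(x)$ is the hyperbolic cosine of the distance from $x$ to $x_\star$ in the Poincaré half-space [Bea83]. We do not use this fact.

## 5 Convergence Analysis for a General Matrix: Establishing Theorem 1

Steps 1 to 3 prove Theorem 2, and Step 4 deduces Theorem 1.

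Replacing $(M,x_t)$ by $(M/\sigma_1,\,x_t/\sqrt{\sigma_1})$ preserves both the recursion (2) and the statement of Theorem 2. In Steps 1 to 3 we therefore assume that $\sigma_1=1$, so that $x_\star=u_1$. Writing $V_t=V(x_t)$, we have
$$1+V_t=\frac{\|x_t\|^2+1}{2\,u_1^\top x_t}=\frac{h_t}{\alpha_t}. \tag{6}$$

**Step 1. One iteration.**

**Lemma 1.** *If $\alpha_t>0$, then $x_{t+1}\neq0$, $\ \alpha_{t+1}\ge\alpha_t$, and*
$$V_{t+1}\le\frac12V_t+\Big(\frac12-\frac\gamma4\Big)\Big(\frac1{\alpha_t}-1\Big).$$

*Proof.* Write $\alpha=\alpha_t$, $h=h_t$ and $x_t=rw$ with $r=\|x_t\|$. Then $x_{t+1}=\frac12(rw+Mw/r)$. The spectral decomposition of $M$ gives
$$u_1^\top Mw=\alpha,\qquad \|Mw\|\le1,\qquad w^\top Mw\le\alpha^2+(1-\gamma)(1-\alpha^2)\le1-\gamma(1-\alpha).$$
Therefore
$$u_1^\top x_{t+1}=h\alpha,\qquad \|x_{t+1}\|^2=\frac14\Big(r^2+2w^\top Mw+\frac{\|Mw\|^2}{r^2}\Big)\le h^2-\frac\gamma2(1-\alpha). \tag{7}$$
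In particular $0<\|x_{t+1}\|\le h$, so $\alpha_{t+1}\ge\alpha$. Substituting (7) into (6), and then using $h\ge1$, we get
$$1+V_{t+1}\le\frac{h}{2\alpha}+\frac{1-\frac\gamma2(1-\alpha)}{2h\alpha}\le\frac{1+V_t}{2}+\frac{1-\frac\gamma2(1-\alpha)}{2\alpha}.$$
The last fraction equals $\frac12+(\frac12-\frac\gamma4)(\frac1\alpha-1)$. ∎

**Step 2. Decay of the potential.** By induction, Lemma 1 applies at every $t\ge0$, and $\alpha_t\ge\alpha_0$. We bound the factor $1/\alpha_t-1$ in two ways.

First, it is at most $V_t$, by (6) and $h_t\ge1$. This gives (4).

Second, it is at most $1/\alpha_0$. This gives $V_{t+1}\le\frac12(V_t+1/\alpha_0)$, and hence
$$V_t\le2^{-t}V_0+\frac1{\alpha_0}\le\frac{2^{-t}h_0+1}{\alpha_0}.$$
Using this bound at time $\tau=\lceil\log_2h_0\rceil$, and (4) from then on, we obtain
$$V_t\le\frac2{\alpha_0}\,e^{-\gamma(t-\tau)/4}\qquad\text{for all }t\ge\tau. \tag{8}$$

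**Step 3. From the potential to the errors.** If $t$ satisfies (5), then (8) gives $V_t\le\epsilon^2/24$. Let $\delta=\|x_t-u_1\|$. Since $u_1^\top x_t\le1+\delta$,
$$\frac{\delta^2}{2(1+\delta)}\le V_t\le\frac{\epsilon^2}{24}.$$
The left side increases with $\delta$, and at $\delta=\epsilon/3$ it equals $\epsilon^2/(18+6\epsilon)>\epsilon^2/24$. Thus $\delta\le\epsilon/3$. As $\big|\|x_t\|-1\big|\le\delta$, it follows that
$$\big|\|x_t\|^2-1\big|\le\delta(2+\delta)\le\epsilon,\qquad\Big\|\frac{x_t}{\|x_t\|}-u_1\Big\|\le\big|1-\|x_t\|\big|+\delta\le\epsilon.$$
This proves Theorem 2. ∎

**Step 4. Putting everything together.** Now let $\sigma_1$ be arbitrary and put $s=\max\{1,\sigma_1\}$. Under (1), we have $u_1^\top x_0=\sigma_1u_1^\top z\ne0$ almost surely. On this event, Theorem 2 with accuracy $\epsilon/\sqrt s$ yields (a), (b) and (c). It remains to check that (3) implies (5) for this accuracy.

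The constants of Theorem 1 satisfy $c_1=4\log(48s/\alpha_0)\ge8$ and $c_2\ge1$. Hence
$$\frac4\gamma\log\frac{48s}{\alpha_0\epsilon^2}=\frac{c_1+8\log(1/\epsilon)}{\gamma}\le\frac{c_1}\gamma\log\Big(\frac e{\gamma\epsilon}\Big).$$
Also $2h_0\le(\|x_0\|+1/\|x_0\|)\sqrt{\sigma_1+1/\sigma_1}$, so
$$\lceil\log_2h_0\rceil\le\log_2(2h_0)\le c_2+\frac12\log_2\Big(\sigma_1+\frac1{\sigma_1}\Big)\le c_2\log\Big(e\Big(\sigma_1+\frac1{\sigma_1}\Big)\Big).$$
Adding these two bounds proves Theorem 1. ∎

The same step with $s=1$ gives the constant $c_1=4\log(48/\alpha_0)$ stated in §2 for the relative errors.

## 6 Conclusion

The global convergence theorem of Jedra and Shah follows from a one-step inequality for a potential that measures length and direction together. Read in two ways, this inequality gives both the linear rate and the gap-independent recovery from a badly scaled start. We have not revisited the deflation and local acceleration results of [JS25]. It would be interesting to know whether a variant of $V$ can establish global convergence with momentum, which that paper leaves open.

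## Appendix A. Proof of Proposition 1

For $M_j$ we have $\sigma_1=e^j$ and $\gamma=1/j$. Let $\theta_t\in(0,\pi/2)$ be the angle between $x_t$ and the first coordinate axis. By (2),
$$\frac{\tan\theta_{t+1}}{\tan\theta_t}=\frac{\|x_t\|^2+\sigma_2}{\|x_t\|^2+\sigma_1}\in\Big[1-\frac1j,\ 1\Big].$$
Hence $\cos\theta_t\ge\cos\theta_0$, and
$$\sin\theta_t\ge(1-1/j)^t\sin\theta_0\ge4^{-t/j}\sin\theta_0.$$
Both points $\pm\sqrt{\sigma_1}u_1$ lie at distance $\sqrt{\sigma_1}\sin\theta_t$ from the line spanned by $x_t$. Thus
$$\min_\pm\|x_t\pm\sqrt{\sigma_1}u_1\|\ge e^{j/2}\,4^{-t/j}\sin\theta_0.$$
If $c_1,c_2$ do not depend on $j$, the smallest $t$ satisfying (3) is $O(j\log j)$. At this $t$ the right side is at least $e^{j/2-O(\log j)}\sin\theta_0$, which tends to infinity with $j$. So (c) fails for large $j$. ∎

## Appendix B. Proof of Proposition 2

Assume that $\sigma_1=1$ and, inductively, that $\alpha_t>0$. Keep the notation $r,w,h,\alpha$ of Lemma 1, and put
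$$m=\min\{\eta,1-\eta\},\qquad\beta=\eta(1-\eta)=m(1-m),\qquad R=(1-\eta)r+\frac\eta r.$$
Now $x_{t+1}=(1-\eta)rw+\eta Mw/r$ and $w^\top Mw\le1-\gamma(1-\alpha^2)$. As in (7),
$$u_1^\top x_{t+1}=R\alpha>0,\qquad\|x_{t+1}\|^2\le R^2-2\beta\gamma(1-\alpha^2).$$
Since $2h-R=\eta r+(1-\eta)/r$, multiplying out gives $R(2h-R)=1+4\beta(h^2-1)$. Therefore
$$\|x_{t+1}\|^2+1\le2Rh-4\beta(h^2-1)-2\beta\gamma(1-\alpha^2)\le2Rh-2\beta\gamma(h^2-\alpha^2).$$
Divide by $2R\alpha$, and use (6) together with $h^2-\alpha^2\ge h(h-\alpha)=h\alpha V_t$. This gives
$$V_{t+1}\le\Big(1-\frac{\beta\gamma h}{R}\Big)V_t.$$
Finally, $R\le2(1-m)h$, so $\beta h/R\ge m/2$. ∎
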